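# Population Contrasts and the Spectrum of the Genotype Covariance

Claude

*Autonomous unpublished manuscript*

**Patterson, Price, and Reich described the spectrum of the theoretical covariance of mean-adjusted genotypes at one biallelic marker, sampled from $K$ populations in Hardy–Weinberg equilibrium. We give a short proof of their theorem from a single identity for the covariance of two contrasts. The proof allows arbitrary sample sizes and bounds each between-population eigenvalue above and below. It also corrects one count. Suppose the scaled covariance $B$ of the population frequencies is fixed and has rank $r$, and every sample size tends to infinity. Then exactly $r-1$ eigenvalues diverge if the all-ones vector lies in the column space of $B$, as it does when $B$ has full rank. Otherwise exactly $r$ diverge.**

## Synopsis

Why should samples from $K$ distinct, randomly mating populations usually show $K-1$ strong axes of variation? Give each individual a weight, with the weights summing to zero, and add up the weighted genotypes. This sum varies for two reasons: the sampling of individuals, and the drift of populations. Drift sees only the total weight given to each population. If all these totals vanish, only sampling noise remains. If the weights are constant within populations, any contribution from drift grows relative to the noise as the samples grow. This note turns that observation into a complete proof.

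## Introduction

Anyone who reads population structure from principal components needs to know what the eigenvalues should look like. Which of them reflect only the sampling of genotypes? How many will grow as more individuals are collected?

For discrete populations these questions are addressed by Theorem 3 of Patterson, Price, and Reich [1], the main structural result of that paper. The spectrum consists of a zero, many small eigenvalues known exactly, and $K-1$ further eigenvalues that typically diverge. Their proof decomposes the covariance of the raw counts into invariant subspaces. It then builds an orthonormal basis for the vectors constant on populations, computes both the covariance and the mean adjustment in that basis, and examines the rank of a product of five matrices.

Later work has developed the picture in several directions. Ma and Amos [2] also reduce the eigenproblem to the population level, and François and Gain [3] relate the between- and within-population parts of the genotype matrix to $F_{ST}$. Bryc, Bryc, and Silverstein [4] prove separation of eigenvalues for the uncentered *sample* covariance, when the sampling proportions have positive limits. Van Waaij and colleagues [5, Equation 3] write the expected mean-adjusted matrix as the centering of a diagonal matrix plus one of low rank. Their Theorem 6 draws spectral conclusions when the diagonal part is a multiple of the identity. Recently, Feldman and Rosset [6, Theorem 3.2] gave an analogous decomposition for a spatial model, with equal sample sizes and without subtracting the sample mean. The only proof we know of the theorem in its original generality is the one in [1].

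Here we work with contrasts from the outset, and describe each by its population totals. The first choice removes the mean adjustment from the calculation. The second puts the drift on a space that does not change with the sample sizes.

The ingredients are familiar. The within- and between-population subspaces are those of [1]. Our covariance identity is the law of total covariance, and is a bilinear version of the formula in [5]. Zero-sum combinations of allele frequencies also underlie $f$-statistics [7]. The comparison of Rayleigh quotients is the standard argument for Ostrowski's quantitative law of inertia [8,9].

## Results

### The Model

We use the model of [1], which follows [10,11]. A biallelic marker has ancestral frequency $P\in(0,1)$, and all expectations are conditional on $P$. Its frequencies $\mathbf p=(p_1,\dots,p_K)$ in $K\ge2$ populations satisfy

$$E(p_k)=P,\qquad \operatorname{Cov}(\mathbf p)=P(1-P)B,$$

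where $B$ is the same for all $P$. Thus $B$ is positive semidefinite. Put $\tau_k=B_{kk}$. We do not need the $\tau_k$ to be small.

Population $k$ contributes $M_k\ge1$ of the $M$ individuals, and individual $j$ belongs to population $\pi(j)$. Given $\mathbf p$, the allele counts $C_j$ are independent, with $C_j\sim\operatorname{Binomial}(2,p_{\pi(j)})$. Let $C^*$ be the vector of counts after their average has been subtracted. The matrix of interest is

$$\tilde V=\frac{\operatorname{Cov}(C^*)}{2P(1-P)}.$$

A *contrast* is a vector whose coordinates sum to zero. Let $A$ be the space of contrasts in $\mathbb R^K$, with the Euclidean norm. Write

$$\beta_1\ge\dots\ge\beta_{K-1}\ge0$$

for the eigenvalues of the quadratic form $a'Ba$ on $A$, and $s$ for the number that are positive. These quantities do not involve the sample sizes.

### The Large Eigenvalues

We show (see Mathematical Details) that the $K-1$ between-population eigenvalues $\lambda_1\ge\dots\ge\lambda_{K-1}$ of $\tilde V$ obey

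$$1-\tau_{\max}+2M_{\min}\beta_i\;\le\;\lambda_i\;\le\;1-\tau_{\min}+2M_{\max}\beta_i, \tag{1}$$

where the maxima and minima run over populations. So, for fixed $B$, exactly $s$ eigenvalues become large when all the samples do.

The two bounds coincide when the populations share a common sample size and a common $\tau$. For two equal samples and $B=\tau I$ they give $\lambda_1=1+(M-1)\tau$. This is the exact form, in this model, of the value $1+M\tau$ used in [1, Equation 11].

### A Correction When $B$ Is Singular

The last assertion of [1, Theorem 3] gives $r-1$ large eigenvalues when $B$ has rank $r$. As a lower bound on their number this is always true, and we prove it. As an exact count it can fail.

Take $K=2$ and let only the first population drift, so that $B=\operatorname{diag}(\tau,0)$ with $0<\tau<1$. Then $r-1=0$. But $\beta_1=\tau/2$, and Equation 1 gives

$$\lambda_1\ge1-\tau+\tau M_{\min}\to\infty.$$

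The count $r-1$ is exact precisely when the all-ones vector $\mathbf 1_K$ lies in the column space of $B$. A similar condition appears as a hypothesis in [5, Theorem 6].

### Admixture

The application to admixture in [1] is unaffected. Suppose $\mathbf p=Q\mathbf q$, where $\mathbf q$ lists the frequencies of $L$ founder populations with positive definite scaled covariance $B_0$. Suppose also that $Q$ has rank $L$ and rows summing to one. Then $B=QB_0Q'$ has the same column space as $Q$, and this contains $Q\mathbf 1_L=\mathbf 1_K$. There are therefore exactly $L-1$ large eigenvalues, however many mixed populations are sampled.

## Discussion

All five assertions of the theorem follow from one covariance calculation. The argument needs no spectral analysis of the raw counts, no orthonormal population basis, no reduced covariance matrix, and no matrix for the mean adjustment. It also treats singular and nonsingular $B$ together.

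The largest gain is in the proof of divergence. In [1] divergence is inferred, without an estimate, from a matrix product in which both the scaling and the centering vary with the sample sizes. In terms of population totals, the drift form $a'Ba$ and its domain $A$ stay fixed. Divergence then comes from the formula $\|v\|^2=\sum_k a_k^2/M_k$, however unequal the rates at which the samples grow.

Like the original theorem, ours concerns the theoretical covariance. It makes no claim about Tracy–Widom fluctuations or detection thresholds for genotype data with finitely many markers.

## Mathematical Details

### The Genotype Covariance

Besides the spectral theorem, we use the Courant–Fischer formula [9, Section 4.2]. It says that the $i$th largest eigenvalue of a quadratic form $q$ on a finite-dimensional Euclidean space is

$$\max_{\dim U=i}\ \min_{0\ne x\in U}\frac{q(x)}{\|x\|^2}.$$

Let $F^*$ be the space of contrasts in $\mathbb R^M$ that are constant on each population. The assertions below are numbered as in [1, Theorem 3].

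**Theorem.**

*In the model above, for any sample sizes $M_k\ge1$:*

1. *The matrix $\tilde V$ is the same for every $P$.*
2. *$\tilde V\mathbf 1_M=0$.*
3. *Every contrast $v$ supported on population $k$ satisfies $\tilde Vv=(1-\tau_k)v$. This accounts for $M_k-1$ eigenvalues.*
4. *The remaining $K-1$ eigenvalues $\lambda_1\ge\dots\ge\lambda_{K-1}$ have eigenvectors forming a basis of $F^*$.*
5. *These eigenvalues satisfy Equation 1. Hence $\lambda_i\le1$ for $i>s$, while $\lambda_1,\dots,\lambda_s\to\infty$ if $B$ is fixed and every $M_k\to\infty$. If $B$ has rank $r$, then $s=r-1$ when $\mathbf 1_K$ is in the column space of $B$, and $s=r$ otherwise. In particular, $s=K-1$ when $B$ has full rank.*

**Proof:**

Since $\mathbf 1_M'C^*=0$, assertion 2 holds. The symmetric matrix $\tilde V$ is therefore determined by the values $u'\tilde Vv$ for contrasts $u,v$.

For a contrast $v$ we have $v'C^*=v'C$. Let $a(v)\in A$ be its vector of population totals, $a_k(v)=\sum_{\pi(j)=k}v_j$. Given $\mathbf p$, the variables $u'C$ and $v'C$ have means $2a(u)'\mathbf p$ and $2a(v)'\mathbf p$, and covariance $\sum_j2p_{\pi(j)}(1-p_{\pi(j)})u_jv_j$. Also

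$$E\big(p_k(1-p_k)\big)=P(1-P)-\operatorname{Var}(p_k)=P(1-P)(1-\tau_k).$$

The law of total covariance, divided by $2P(1-P)$, now reads

$$u'\tilde Vv=\sum_j(1-\tau_{\pi(j)})\,u_jv_j+2\,a(u)'B\,a(v). \tag{2}$$

The right side is free of $P$, which gives assertion 1.

If the contrast $v$ is supported on population $k$, then $a(v)=0$, so $u'\tilde Vv=(1-\tau_k)u'v$ for every contrast $u$. The same holds for $u=\mathbf 1_M$, where both sides vanish. This gives assertion 3. The orthogonal complement of the eigenvectors found so far is $F^*$, and $\tilde V$ is symmetric, so assertion 4 follows.

The map $v\mapsto a=a(v)$ is a linear bijection from $F^*$ to $A$, with inverse $v_j=a_{\pi(j)}/M_{\pi(j)}$. Thus $\|v\|^2=\sum_ka_k^2/M_k$, which lies between $\|a\|^2/M_{\max}$ and $\|a\|^2/M_{\min}$. For nonzero $v\in F^*$, Equation 2 yields

$$1-\tau_{\max}+2M_{\min}\frac{a'Ba}{\|a\|^2}\;\le\;\frac{v'\tilde Vv}{\|v\|^2}\;\le\;1-\tau_{\min}+2M_{\max}\frac{a'Ba}{\|a\|^2}.$$

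The bijection matches the $i$-dimensional subspaces of $F^*$ with those of $A$. Taking the max–min of all three expressions gives Equation 1.

Finally, $a'Ba=0$ exactly when $Ba=0$, so $s=K-1-\dim(A\cap\ker B)$. The kernel has dimension $K-r$. It lies in the hyperplane $A=\mathbf 1_K^\perp$ exactly when $\mathbf 1_K$ belongs to $(\ker B)^\perp$, the column space of $B$, and then $s=r-1$. Otherwise the intersection has dimension $K-r-1$, and $s=r$. ∎

*Remark.* In [1] the large eigenvalues are also described as those that depend on $B$. What is counted there is the rank of the drift term, which here is the form $2a(v)'Ba(v)$ on $F^*$, of rank $s$. The dependence also holds literally. Shrinking $\mathbf p-P\mathbf 1_K$ by a factor $\sqrt t$, with $0<t\le1$, replaces $B$ by $tB$. By Equation 2 it replaces $\lambda_i$ by $1+t(\lambda_i-1)$, which varies with $t$ as soon as $\lambda_i>1$.

### The Two Wishart Results

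The other two theorems of [1] concern Gaussian matrices and play no part in the proof above. For completeness we record brief derivations, with no claim of novelty. Let $G$ be $m\times n$, with $m\ge2$ and independent $N(0,\sigma^2)$ entries. Put $W=GG'$, $L_1=\operatorname{tr}W$, and $L_2=\operatorname{tr}W^2$.

**Moment estimates [1, Theorem 1].** The variable $L_1/\sigma^2$ is $\chi^2_{mn}$, so $E(L_1)=mn\sigma^2$ and $E(L_1^2)=mn(mn+2)\sigma^4$. Also $E(W_{ii}^2)=n(n+2)\sigma^4$, and $E(W_{ij}^2)=n\sigma^4$ for $i\ne j$. Summing gives $E(L_2)=mn(m+n+1)\sigma^4$, and hence

$$E(2L_2+L_1^2)=mn(m+2)(n+2)\sigma^4.$$

Equating $L_1$ and $2L_2+L_1^2$ to their expectations and solving, we obtain

$$\hat n=\frac{(m+2)L_1^2}{mL_2-L_1^2},\qquad \hat\sigma^2=\frac{L_1}{m\hat n}.$$

**Normalizing by the trace [1, Theorem 2].** Take $\sigma=1$, let $\ell$ be the largest eigenvalue of $W/n$, and set

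$$\mu=\frac{(\sqrt{n-1}+\sqrt m)^2}{n},\qquad \rho=\frac{\sqrt{n-1}+\sqrt m}{n}\left(\frac1{\sqrt{n-1}}+\frac1{\sqrt m}\right)^{1/3}.$$

Let $m,n\to\infty$ with $n/m\to\gamma>1$. Johnstone [12, Theorem 1.1] proved that $x=(\ell-\mu)/\rho$ converges in distribution to the real Tracy–Widom law. The claim is that dividing $\ell$ by $T=L_1/(mn)$ preserves this limit. We follow the idea of [1], with an explicit bound in place of computer algebra. We have

$$\frac{\ell/T-\mu}{\rho}=\frac{x-(\mu/\rho)(T-1)}{T}.$$

Here $T$ has mean $1$ and variance $2/(mn)$, and $\mu/\rho\le2\sqrt n\,m^{1/6}$ once $n\ge m$. So $(\mu/\rho)(T-1)$ has mean zero and variance at most $8m^{-2/3}$. Slutsky's theorem gives the claim.
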